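# ON THE EXACT WORST-CASE ERROR OF THE PARAMETRIC COMPLEMENTARITY MODEL OF ELASTOPLASTICITY

Claude

*Autonomous unpublished manuscript*

The parametric complementarity problem describes a proportionally loaded elastoplastic structure correctly when its solution is monotone. We determine how wrong it can be otherwise. The initial state is assumed admissible, and the mapping is symmetric positive-definite linear, possibly with concave hardening terms added. At equal plastic deflection, the predicted load in excess of the elastic limit lies between 0.799 and 1.076 times the true one, whatever the dimension and the conditioning. The two best constants are characterized exactly, as is the best constant for the energy. In the linear case the true solution is confined to a cardioid whose cusp is the predicted solution, and no smaller closed region suffices. These results follow from sharp comparisons between the steepest descent curve and the proximal path of a closed convex function on a Hilbert space.

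*Key words*: Parametric Complementarity, Monotone Solution, Local Unloading, Deformation Theory, Gradient Flow, Best Constants.

## 1. Introduction

Two complementarity problems are attached to an elastoplastic structure under a growing load $t$. Both are specified by a mapping $f:\mathbf R^n_+\to\mathbf R^n$ with $f(0)=0$, a vector $q\ge0$ and a vector $p$.

**Problem 1.1** (parametric). *For every $t\ge0$, find $z=z(t)$ such that*
$$w=q+tp+f(z)\ge0,\qquad z\ge0,\qquad z^{\rm T}w=0 .$$

**Problem 1.2** (irreversible). *Find a locally absolutely continuous $\hat z(t)$ with $\hat z(0)=0$ such that, almost everywhere,*
$$w=q+tp+f(\hat z)\ge0,\qquad \hat z'\ge0,\qquad (\hat z')^{\rm T}w=0 .$$

The second problem is the true one, since plastic multipliers cannot decrease. The first ignores the history, so it can be solved for a single load without tracing a path. Its solution is correct as long as it is coordinatewise non-decreasing.

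For this reason Maier [10] asked for conditions that ensure monotonicity. Cottle [4] proved that, for a matrix with positive principal minors, monotonicity for all $q\ge0$ and all $p$ characterizes the Minkowski matrices. Kaneko [8] and Megiddo [11] obtained nonlinear counterparts, and De Donato and Maier [5] applied Cottle's results to structures. Problem 1.2 is treated in [9] for linear $f$; for the general existence theory see [12].

These criteria are restrictive, and they give no information once they fail. The underlying question is whether Problem 1.1 can be trusted in place of Problem 1.2. In continuum mechanics this is the old question of whether deformation theory may replace flow theory [3]. We answer it quantitatively, with no monotonicity hypothesis, under the following assumption.

**(A)** *The vector $q$ is non-negative, $p$ has a negative coordinate, and*
$$f(z)=Mz+\sum_{j=1}^m h_j(\ell_j^{\rm T}z)\,\ell_j .$$
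*Here $M$ is symmetric positive-definite, $\ell_j\ge0$, and each $h_j$ is continuously differentiable, concave and non-decreasing on $\mathbf R_+$, with $h_j(0)=0$.*

The linear case is $m=0$. (If $p\ge0$, both solutions vanish.) Let $t_0=\max\{t: q+tp\ge0\}$ be the elastic limit. Let $d(t)=-p^{\rm T}z(t)$ and $\hat d(t)=-p^{\rm T}\hat z(t)$ be the plastic deflections. Our main result, Theorem 5.3, states that under (A)
$$d(t_0+c_-s)\ \le\ \hat d(t_0+s)\ \le\ d(t_0+c_+s)\qquad(s\ge0),$$
where $c_-=0.7990\ldots$ and $c_+=1.075\ldots$. Thus two static problems bracket the true deflection, however much local unloading occurs. Each constant is given by a pair of explicit equations, and neither can be improved over the class of linear problems of all orders. The theorem also contains sharp bounds for the energy and, in the linear case, for the vector $\hat z$ itself. Without concavity of the $h_j$ there is no positive constant in place of $c_-$ (Remark 5.4).

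We show that the two problems describe the proximal path $y$ and the steepest descent curve $x$ of one convex function. The closest earlier comparisons of these curves known to us are the following.

- The history-free solution has the smaller energy; see Ponter and Martin [14].
- If both curves start at the origin, then $|x|\le3|y|$ and $|y|\le(1+1/\sqrt2)|x|$; see Brézis [2].
- Wu, Bartlett, Telgarsky and Yu [16] proved $|x-y|\le|x|/\sqrt2$ in the setting of gradient descent.

Theorem 4.1 determines the closure of the set of all possible positions of $x$ relative to $y$. In particular, it replaces $1+1/\sqrt2$ by the best constant $\sqrt{3/2}$. We know of no earlier sharp bounds for the load. Our strategy of weighting convexity inequalities and matching them by an explicit function is borrowed from the worst-case analysis of algorithms in [6, 15].

Section 3 contains a family of inequalities for steepest descent, together with the spirals that attain them. The best constants are derived in Section 4 and carried over to Problems 1.1 and 1.2 in Section 5.

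## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. Let $\varphi:\mathcal H\to\mathbf R\cup\{+\infty\}$ be convex and lower semicontinuous, with $\varphi(0)<\infty$. We use the following facts from [1, Ch. III]. There is a unique curve $x(\tau)$, $\tau\ge0$, with locally square-integrable derivative, such that $x(0)=0$ and $-\dot x\in\partial\varphi(x)$ almost everywhere. The function $\varphi(x(\tau))$ is locally absolutely continuous, with derivative $-|\dot x|^2$. The speed $|\dot x|$ is non-increasing.

For $\tau>0$, let $y(\tau)$ minimize $\varphi(y)+|y|^2/(2\tau)$. Equivalently, $-y(\tau)/\tau\in\partial\varphi(y(\tau))$. Put
$$F(\tau)=\varphi(0)-\varphi(x(\tau)),\qquad G(\tau)=\varphi(0)-\varphi(y(\tau)).$$

For a fixed point $y$ with $\varphi(y)<\infty$, write $u(\tau)=y-x(\tau)$ and $\gamma(\tau)=\varphi(x(\tau))-\varphi(y)$. Then, almost everywhere,
$$\dot\gamma=-|\dot u|^2,\qquad \gamma\le-\langle\dot u,u\rangle .\tag{2.1}$$
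Multiplying $\varphi$ by a positive constant rescales time, so it suffices to compare the curves at $\tau=1$. In doing so we take $y=y(1)$ and write $F=F(1)$, $G=G(1)$. Then
$$u(0)=y,\qquad\gamma(0)=G,\qquad\gamma(1)=G-F,\qquad\gamma(\tau)\ge\langle y,u(\tau)\rangle .\tag{2.2}$$

We shall use two parameters, $k>0$ and $0<\alpha<\pi$. Let $\sigma(\theta)$ solve
$$\sigma''=(k^2-1)\sigma,\qquad\sigma(0)=0,\qquad\sigma'(0)=1 .$$
It is positive on $(0,\pi]$. When written without an argument, $\sigma$ and $\sigma'$ denote the values at $\alpha$. Define
$$E=e^{k\alpha},\quad N=\frac{\sigma}{\sin\alpha},\quad D=\sigma'-N\cos\alpha,\quad Y=D+k\sigma,\quad B=\frac{\sigma'+k\sigma}{E}.$$
Fix $\alpha$. As $k\to0$, we have $D\to0$ and $B\to\cos\alpha$. As $k\to\infty$, both $\sigma'/E$ and $k\sigma/E$ tend to $\frac12$, so that
$$N/E\to0,\qquad D/E\to\tfrac12,\qquad B\to1 .\tag{2.3}$$

**Lemma 2.1.** *For fixed $k$, the functions $N$, $N'=\partial N/\partial\alpha$ and $D$ are positive and strictly increasing in $\alpha$. Their limits at $0$ are $1$, $0$ and $0$, and $D\to\infty$ as $\alpha\to\pi$.*

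**Proof.** Differentiation gives $D=N'\sin\alpha$ and
$$D\sin\alpha=k^2\int_0^\alpha N(\theta)\sin^2\theta\,d\theta .$$
This yields positivity, the limits, and the monotonicity of $N$. It also gives
$$N''=k^2N-2N'\cot\alpha,\qquad D'=(k^2N-N'\cot\alpha)\sin\alpha .$$
Both are positive for $\alpha\ge\pi/2$. For $\alpha<\pi/2$, use $N(\theta)\cos\alpha\le N(\alpha)\cos\theta$ in the integral. This gives $N'\cot\alpha\le k^2N/3$, so both are again positive. ∎

## 3. An inequality for steepest descent and its extremals

**Lemma 3.1.** *Suppose that (2.1) holds on $[0,T]$, and write $u_0=u(0)$, $u_T=u(T)$. Then, for all $k>0$ and $0<\alpha<\pi$,*
$$T\,[E^2\gamma(T)-\gamma(0)]\le 2E\,[\,D|u_0||u_T|+N\langle u_0,u_T\rangle\,]-|u_0|^2-E^2|u_T|^2 .\tag{3.1}$$
*Moreover,*
$$T\gamma(T)\le|u_T|\,(|u_0|-|u_T|)\le|u_0|^2/4 .\tag{3.2}$$

**Proof.** Choose $S_0,S_1>0$ with $S_0S_1=\sigma/T$, and put
$$S(\theta)=[S_0\,\sigma(\alpha-\theta)+S_1\,\sigma(\theta)]/\sigma .\tag{3.3}$$
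This function is positive on $[0,\alpha]$ and satisfies $S''=(k^2-1)S$. Since $(\sigma(\theta)/S(\theta))'=S_0/S(\theta)^2$, we have
$$\int_0^\alpha S^{-2}\,d\theta=\frac{\sigma}{S_0S_1}.\tag{3.4}$$
Hence $\tau(\theta)=\int_0^\theta S^{-2}$ maps $[0,\alpha]$ onto $[0,T]$. Take $\theta$ as the variable and denote its derivatives by primes. Set $U=e^{k\theta}Su$ and $r=S'/S$, so that $r'+r^2=k^2-1$. By (2.1),
$$\begin{aligned}(e^{2k\theta}\gamma)'&\le-e^{2k\theta}S^2\,(|u'|^2+2k\langle u',u\rangle)\\&=k^2|U|^2-|U'-rU|^2\\&=|U|^2-|U'|^2+(r|U|^2)' .\end{aligned}\tag{3.5}$$

Let $V$ solve $V''=-V$ with the same end values $U_0,U_1$ as $U$. Since $\alpha<\pi$, Wirtinger's inequality applied to $U-V$ gives
$$\int_0^\alpha(|U'|^2-|U|^2)\ge\int_0^\alpha(|V'|^2-|V|^2)=\frac{(|U_0|^2+|U_1|^2)\cos\alpha-2\langle U_0,U_1\rangle}{\sin\alpha}.$$
We have $U_0=S_0u_0$, $U_1=ES_1u_T$, and
$$r(0)=(S_1/S_0-\sigma')/\sigma,\qquad r(\alpha)=(\sigma'-S_0/S_1)/\sigma .$$
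Integrating (3.5) and multiplying by $T=\sigma/(S_0S_1)$, we obtain
$$T[E^2\gamma(T)-\gamma(0)]\le\Big(D\frac{S_0}{S_1}-1\Big)|u_0|^2+\Big(D\frac{S_1}{S_0}-1\Big)E^2|u_T|^2+2EN\langle u_0,u_T\rangle .$$
Taking the infimum over the ratio $S_1/S_0$ proves (3.1). To obtain (3.2), divide by $E^2$, let $k\to\infty$ and use (2.3). ∎

**Remark 3.2.** The bound $|u_0|^2/4$ is known from the analysis of the proximal point method [15]. When $\gamma(T)\ge0$, the first inequality of (3.2) also follows from the a priori estimates in [13]. We need it for both signs of $\gamma(T)$, and the load bounds require (3.1) with finite $k$.

The extremal spirals lie in the plane, which we identify with $\mathbf C$. A Lipschitz curve $u:[0,1]\to\mathbf C\setminus\{0\}$ with $u(0)=1$ will be called *admissible* if it satisfies the following conditions.

(i) Its argument is non-decreasing, with values in $[0,\pi)$.

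(ii) $\dot u=-g$ almost everywhere, where $g(\tau)=g(0)+\int_{(0,\tau]}iu\,d\nu$ for a finite non-negative measure $\nu$.

(iii) The point $1$ belongs to the closed convex hull of $g([0,1])$.

**Lemma 3.3.** *If $u$ is admissible, then the Lipschitz convex function $\varphi(x)=\sup_s\langle g(s),1-x\rangle$ has*
$$y(1)=1,\qquad x(\tau)=1-u(\tau),\qquad\gamma(\tau)=\langle g(\tau),u(\tau)\rangle\qquad(0\le\tau\le1).$$

**Proof.** By (i), $\langle iu(s),u(\tau)\rangle$ is non-negative for $s\le\tau$ and non-positive for $s\ge\tau$. By (ii), $\langle g(s),u(\tau)\rangle$ is therefore largest at $s=\tau$. This gives the value of $\varphi$ at $1-u(\tau)$ and shows that $-g(\tau)$ is a subgradient there. Hence $1-u$ is the descent curve. Finally, $\varphi(1)=0$, and $\varphi(x)\ge\langle1,1-x\rangle$ by (iii). Thus $-1\in\partial\varphi(1)$. ∎

**Lemma 3.4.** *Let $a=\min(1,N/E)$, and suppose that $\rho=B-a\cos\alpha$ is positive. There is a smooth arc $u:[0,a]\to\mathbf C\setminus\{0\}$ from $1$ to $\rho e^{i\alpha}$, with argument increasing from $0$ to $\alpha$, such that $g=-\dot u$ has the following properties. Its derivative is a positive multiple of $iu$, and*
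$$\operatorname{Re}g(0)=\frac{1-E\rho(\sigma'-k\sigma)}{a},\qquad g(a-)=\Big(\cos\alpha-i\frac{N}{Ea}\sin\alpha\Big)e^{i\alpha}.\tag{3.6}$$
*Every admissible curve that extends this arc gives equality in (3.1) with $T=a$.*

**Proof.** Take $S$ from (3.3), now with $S_0=1$ and $S_1=1/(E\rho)$. Let $C=\sigma/(aS_1)$, and define
$$u=\frac{e^{(i-k)\theta}}{S(\theta)},\qquad\frac{d\theta}{d\tau}=CS(\theta)^2\qquad(0\le\theta\le\alpha).$$
By (3.4), the arc is traversed in time $a$. Differentiation gives
$$g=C(S'+kS-iS)e^{(i-k)\theta},\qquad\frac{dg}{d\theta}=2kCS^2\,iu .$$
Substituting $S'(0)=(S_1-\sigma')/\sigma$ and $S'(\alpha)=(\sigma'S_1-1)/\sigma$ proves (3.6).

For an admissible extension, $\gamma(0)=\operatorname{Re}g(0)$. Also $\gamma(a)=\rho\cos\alpha$, since a jump of $g$ at $a$ is orthogonal to $u(a)$. Both sides of (3.1) then equal $2E\rho\sigma'-1-E^2\rho^2$. ∎

Note that if $a=N/E$, then $\rho=Y/E$ is automatically positive and $g(a-)=1$.

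## 4. On the best constants for convex functions

**Theorem 4.1.** *For every $\varphi$ as in Section 2 and every $\tau>0$, the points $x=x(\tau)$ and $y=y(\tau)$ satisfy*
$$|x-y|^2\le|y|\,|x-y|+\langle y,x-y\rangle .\tag{4.1}$$
*Conversely, for $y=1\in\mathbf C$, the points $x$ produced by Lipschitz convex functions on the plane are dense in the cardioid region (4.1). In particular, the inequalities*
$$\sqrt{2/3}\,|y|\le|x|\le3|y|,\qquad|x-y|\le|x|/\sqrt2$$
*hold, and their constants are best possible.*

**Proof.** Inequality (4.1) follows from (3.2) with $T=1$ and the last relation in (2.2).

For the converse, let $x=1-Re^{i\alpha}$ with $0<\alpha<\pi$ and $0<R<1-\cos\alpha$. Such points and their conjugates are dense in the region. By the limits of $B$ in Section 2, we can choose $k$ with $B=R+\cos\alpha$. In Lemma 3.4, $\rho$ is then either $R$ or $Y/E$, so it is positive. Extend the arc by setting
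$$g=e^{i\alpha}\cos\alpha\quad\text{on }[a,1].\tag{4.2}$$
On this interval $u(\tau)=(B-\tau\cos\alpha)e^{i\alpha}$, which does not vanish and ends at $Re^{i\alpha}$. The jump of $g$ at $a$ is a positive multiple of $iu(a)$. Since $N/(Ea)\ge1$, the point $1=(\cos\alpha-i\sin\alpha)e^{i\alpha}$ lies between $g(a-)$ and $g(a)$. The curve is thus admissible, and Lemma 3.3 applies.

For the last assertion, normalize $|y|=1$; if $y=0$, then (4.1) forces $x=0$. With $c=\cos\alpha$ we have $|x|^2=1-2Rc+R^2$ and $0\le R\le1-c$. The minimum of $|x|^2$ is $2/3$, at $(c,R)=(2/3,1/3)$. Its maximum is $9$, at $(-1,2)$. Finally, $|x|^2-2R^2\ge c^2\ge0$, with equality throughout at $(0,1)$. ∎

Let $c_-$ be the largest and $c_+$ the smallest constant such that
$$c_-F(\tau)\le G(\tau)\le c_+F(\tau)\tag{4.3}$$
for all $\mathcal H$, $\varphi$ and $\tau$.

**Theorem 4.2.** *The equations*
$$D=1,\qquad(E-N)\cos\alpha=k\sigma\tag{4.4}$$
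*have a solution with $\alpha>\pi/2$. For any such solution,*
$$c_-=\frac{P}{1+P},\qquad P=E(2N-E).$$
*The constant is attained by a Lipschitz convex function on the plane, and $0.7990<c_-<0.7991$.*

**Proof.** (a) Let $k,\alpha$ be any parameters with $D\le1$ and $P>0$. By (3.1) with $T=1$ and by (2.2),
$$E^2\gamma(1)-G\le2EN\langle y,u(1)\rangle-(|y|-E|u(1)|)^2\le2EN\gamma(1).$$
Thus $P(F-G)\le G$, and so $c_-\ge P/(1+P)$.

(b) Suppose that (4.4) holds and $\cos\alpha<0$. Then $N>E$, so $P>0$ and $a=1$ in Lemma 3.4. Moreover,
$$E\rho=D+k\sigma+(N-E)\cos\alpha=1 .$$
Complete $g$ at the endpoint by (4.2). The resulting admissible curve has $E|u(1)|=|y|$ and $\gamma(1)=\langle y,u(1)\rangle$. Hence equality holds throughout (a).

(c) By Lemma 2.1, the equation $D=1$ defines a continuous function $\alpha(k)$. We have $\alpha(1)=\pi/2$. For $k<1$, the value of $D$ at $\pi/2$ is $\cos(\frac\pi2\sqrt{1-k^2})<1$, so $\alpha(k)>\pi/2$. Also $\alpha(k)\to\pi$ as $k\to0$. Along this curve, the second equation of (4.4) reads
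$$\sigma'+k\sigma-1-E\cos\alpha=0 .$$
The left side tends to $-1$ as $k\to0$ and equals $\pi/2$ at $k=1$. It therefore vanishes for some $k\in(0,1)$.

(d) For the numerical bounds take $k=0.22$ and $\alpha=3.0627$. To five decimals,
$$\sigma=0.15717,\quad\sigma'=-0.98818,\quad N=1.99430,\quad E=1.96167,\quad D=0.99992 .$$
Part (a) gives $c_->0.7990$. The arc of Lemma 3.4, completed by (4.2), has $\rho=0.51077$, $G=2.02476$ and $F=2.53395$. Hence $c_-<0.7991$. ∎

**Theorem 4.3.** *Put $\lambda=1/(2k\sin\alpha)$. The equations*
$$Y(D+\tfrac12\lambda N)=1,\qquad2(E-N)(\cos\alpha-\lambda)=Y(1-\lambda^2)\tag{4.5}$$
*have a solution with $\cos\alpha>\lambda$. For any such solution,*
$$c_+=\frac1{1-\kappa},\qquad\kappa=\frac{\lambda Y}{2E^2(E-N-\lambda Y)} .$$
*The constant is attained by a Lipschitz convex function on the plane, and $1.0751<c_+<1.0753$.*

**Proof.** (a) Let $k,\alpha$ be any parameters, and put $a=N/E$. Suppose that $b>0$ is such that the three numbers
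$$\varepsilon=1-a-b,\qquad Q_0=1-abE^2/2,\qquad Q_1=1-a/(2b)$$
are positive and $Q_0Q_1\ge D^2$. We claim that
$$G-F\le\frac{b}{2\varepsilon E^2}\,G .\tag{4.6}$$

Put $\psi=\gamma-\langle y,u\rangle$ and $\xi=\dot u+y$. By (2.1) and (2.2),
$$0\le\psi\le-\langle\xi,u\rangle,\qquad\dot\psi=\langle\xi,y\rangle-|\xi|^2 .$$
With $\beta=a+b$, define
$$\Phi(\tau)=2(\beta-\tau)\psi+|u-(\beta-\tau)y|^2 .$$
For $\tau\le\beta$ we have
$$\dot\Phi=-2\psi-2(\beta-\tau)|\xi|^2+2\langle\xi,u\rangle\le0 .$$
Apply (3.2) on the interval $[\beta,1]$ and write $u_a=u(a)$. This gives
$$4\varepsilon\gamma(1)\le|u(\beta)|^2=\Phi(\beta)\le\Phi(a)=2b\gamma(a)-4b\langle y,u_a\rangle+|u_a|^2+b^2|y|^2 .$$
Now bound $\gamma(a)$ by (3.1) with $T=a$. The inner products cancel because $a=N/E$, and we obtain
$$4\varepsilon\gamma(1)\le\frac{2b}{E^2}\,G-\frac{2b}{aE^2}\Big[Q_0|y|^2-2DE|y||u_a|+Q_1E^2|u_a|^2\Big].\tag{4.7}$$
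The bracket is non-negative, which proves (4.6).

(b) Given $b,\varepsilon>0$ with $N/E+b+\varepsilon=1$, extend the arc of Lemma 3.4 as follows. On $[a,\beta)$ let $g=1$, so that $u$ arrives at $v=\rho e^{i\alpha}-b$. On $[\beta,1]$ let $g=cv/|v|$, where $c=\operatorname{Re}v/|v|$. The argument of $u$ is non-decreasing, and the jump of $g$ at $\beta$ is a positive multiple of $iv$. Thus the curve is admissible provided $|v|>\varepsilon c$, and then
$$\gamma(1)=c\,(|v|-\varepsilon c).\tag{4.8}$$

Suppose now that (4.5) holds and $\cos\alpha>\lambda$. Take $\rho=Y/E$ and $b=\lambda\rho$. The second equation of (4.5) is equivalent to $|v|^2=2\varepsilon\operatorname{Re}v$. Since $\operatorname{Re}v=\rho(\cos\alpha-\lambda)>0$, it follows that $\varepsilon>0$ and $|v|=2\varepsilon c$. The curve is therefore admissible, with $4\varepsilon\gamma(1)=|v|^2$.

The choice of $b$ gives $Q_1=D/Y$, and the first equation of (4.5) gives $Q_0=DY$. Hence (a) applies, with $b/(2\varepsilon E^2)=\kappa$.

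For the curve just constructed, $\psi$ and $\xi$ vanish on $(a,\beta)$, so $\Phi$ is constant there. Equality holds in (3.1) by Lemma 3.4. The bracket in (4.7) vanishes because $|y|=1$ and $E|u_a|=Y$. Thus $F=(1-\kappa)G$. Since $F$ and $G$ are positive here, $\kappa<1$ and $c_+=1/(1-\kappa)$.

(c) We show that (4.5) is solvable. The left side of its first equation equals
$$YD+\tfrac14N(N+N'/k).$$
For $k\ge1$, Lemma 2.1 shows that this increases strictly from $\frac14$ to $\infty$ as $\alpha$ runs over $(0,\pi)$. The first equation therefore defines a continuous function $\alpha(k)$.

As $k\to\infty$ with $k\alpha=X$, we have, locally uniformly in $X>0$,
$$N\to\frac{\sinh X}{X},\qquad D\to\cosh X-\frac{\sinh X}{X},\qquad Y-(E-N)\to0,\qquad\lambda\to\frac1{2X}.$$
The limit of $Y(D+\frac12\lambda N)$ is analytic, non-decreasing and unbounded in $X$, and it equals $1/e$ at $X=\frac12$. Consequently $k\alpha(k)$ converges to some $X>\frac12$.

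Let $\Delta(k)$ be the left side minus the right side of the second equation of (4.5), evaluated at $\alpha(k)$. Its limit at infinity is that of $Y(1-\lambda)^2$, which is positive. For large $k$ we also have $\cos\alpha>\lambda$. At $k=1$, however, $\cos\alpha\le\lambda$, because $\sin2\alpha\le1$. Let $k_1$ be the largest $k$ at which $\cos\alpha=\lambda$. There $\lambda<1$, so $\Delta(k_1)<0$. Hence $\Delta$ vanishes at some $k>k_1$, as required.

(d) For the numerical bounds take $k=2$, $\alpha=\frac12$ and $b=0.288$. To five decimals,
$$\sigma=0.56489,\quad\sigma'=1.39903,\quad a=0.43346,\quad Q_0Q_1=0.13334,\quad D^2=0.13324 .$$
The coefficient in (4.6) is less than $0.07$, so $c_+<1.0753$. The curve of part (b) has $\rho=0.54990$, $G=1.37849$ and, by (4.8), $G-F=0.09636$. Hence $c_+>1.0751$. ∎

**Theorem 4.4.** *Let $\mu=1.177\ldots$ be the root in $(1,2)$ of*
$$\log\frac{\mu}{2\mu-2}+\frac12=\frac2\mu .$$
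*For every $\varphi$ as in Section 2 and every $\tau>0$,*
$$\int_0^\tau G\le\int_0^\tau F\le\mu\int_0^\tau G .$$
*Both bounds are attained by Lipschitz convex functions on the line.*

**Proof.** The difference of the two sides of the equation decreases strictly from $+\infty$ to $-\frac12$ on $(1,2)$, so $\mu$ is well defined.

The function $\max_x\{\tau(\varphi(0)-\varphi(x))-|x|^2/2\}$ is convex in $\tau$, tends to $0$ with $\tau$, and has $G(\tau)$ as a subgradient. With $r=|y|$, it follows that
$$\int_0^1G(\tau)\,d\tau=G-r^2/2 .$$
By (2.1), $\int_0^1\gamma\le r^2/2$. Since $F(\tau)=G-\gamma(\tau)$, this proves the first bound. It is an equality for linear $\varphi$.

Let $v=|\dot x|$. By (2.2), $\int_0^\tau(v^2-rv)\le G-r^2$ for every $\tau$. Since $v$ is non-increasing, also
$$\int_0^1(v^2-rv)^+\le G-r^2 .$$
For fixed $\tau\in[0,1]$, the expression $(1-\tau)v^2-\mu(v^2-rv)^+$ is largest at $v=rv_*(\tau)$, where
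$$v_*(\tau)=\max\Big\{1,\frac{\mu}{2(\mu-1+\tau)}\Big\}.$$
The integral of this maximum over $[0,1]$ is
$$r^2\Big(\frac{\mu^2}{4}\log\frac{\mu}{2\mu-2}+\frac{\mu^2}{8}\Big)=\frac{\mu r^2}{2}.$$
Therefore
$$\int_0^1F(\tau)\,d\tau=\int_0^1(1-\tau)v^2\,d\tau\le\mu(G-r^2)+\mu r^2/2 ,$$
which is the second bound.

For equality, put $x(\tau)=\int_0^\tau v_*$ and define $\varphi'(x(\tau))=-v_*(\tau)$, extending $\varphi$ affinely to the left of $0$. This function is convex. Its slope is $-1$ beyond the point $x(1-\mu/2)=1-\mu/4$, so $y(1)=1$. Moreover $G-1=\int_0^1(v_*^2-v_*)$, so every step above is an equality. ∎

**Remark 4.5.** These theorems apply directly to continuous bodies. Consider an initially unstressed, elastic–perfectly plastic body at small strain, with closed convex yield sets and an associated flow rule. Suppose that it is driven only by a boundary displacement proportional to $\tau$.

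Let $\mathcal H$ be the space of equilibrated stress fields, with the complementary energy product. Let $e$ be the elastic stress at $\tau=1$. Put $\varphi=-\langle e,\cdot\rangle$ on the fields that satisfy the yield condition, and $\varphi=+\infty$ elsewhere. In the usual stress formulations [7], $x(\tau)$ is the Prandtl–Reuss stress and $y(\tau)$ is the Hencky stress. The corresponding reaction forces are $F$ and $G$.

Thus deformation theory underestimates the reaction by at most 20.1% and overestimates it by at most 7.6%, whatever the shape of the body. We do not claim that these figures are sharp for any one prescribed yield law.

## 5. On the error of the parametric solution

Under (A), $q+f$ is the gradient of the energy
$$W(z)=q^{\rm T}z+\tfrac12z^{\rm T}Mz+\sum_j\int_0^{\ell_j^{\rm T}z}h_j(s)\,ds .$$
The Jacobian $J$ of $f$ is bounded, and $J-M$ is positive semi-definite. Problem 1.1 amounts to minimizing $W(z)+tp^{\rm T}z$ over $z\ge0$. It therefore has a unique solution, which is Lipschitz in $t$. Let $\hat z$ be any solution of Problem 1.2.

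**Lemma 5.1.** *Assume (A). Both solutions vanish on $[0,t_0]$, and $d$ and $\hat d$ are increasing bijections of $[t_0,\infty)$ onto $[0,\infty)$. There are a space $\mathcal H$ and a function $\varphi$ as in Section 2, and a mapping $\Psi:\mathbf R^n_+\to\mathcal H$, such that $d(t)=\hat d(\hat t)=\tau>0$ implies*
$$\Psi(z(t))=y(\tau),\qquad t=t_0+G(\tau),\qquad W(z(t))=t_0\tau+\int_0^\tau G,$$
$$\Psi(\hat z(\hat t))=x(\tau),\qquad\hat t=t_0+F(\tau),\qquad W(\hat z(\hat t))=t_0\tau+\int_0^\tau F .$$
*In the linear case $\Psi(z)=M^{1/2}z$.*

**Proof.** (a) Let $\nu_j$ be the finite measure on $(0,\infty]$ with $\nu_j((s,\infty])=h_j'(s)$. Then $h_j(s)=\int\min(s,r)\,d\nu_j(r)$. Put
$$\mathcal H=\mathbf R^n\times\prod_jL^2(\nu_j),\qquad Lz=(M^{1/2}z,\ \ell_1^{\rm T}z,\dots,\ell_m^{\rm T}z),$$
where the last $m$ components are constant functions. Let $K\subset\mathcal H$ be the closed convex set on which each function component satisfies $\xi_j(r)\le r$ almost everywhere. Let $\Psi(z)$ be the projection of $Lz$ on $K$. Its function components are $\min(\ell_j^{\rm T}z,r)$, so $f=L^*\Psi$.

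Call $(x,s)$ *feasible* if $x\in K$ and $q+sp+L^*x\ge0$. Define
$$\varphi(x)=-\sup\{s:(x,s)\text{ is feasible}\},$$
with $\sup\emptyset=-\infty$. On $K$ this is a polyhedral convex function of $L^*x$. It never equals $-\infty$, because $p$ has a negative coordinate. Thus $\varphi$ is convex and lower semicontinuous, and $\varphi(0)=-t_0$.

We shall use the following observation twice. Let $(X,t)$ be feasible, with slack $w=q+tp+L^*X$. Let $\zeta\ge0$ satisfy $\zeta^{\rm T}w=0$ and $\delta=-p^{\rm T}\zeta>0$. Suppose that $L\zeta-V$ is an outward normal to $K$ at $X$. Then, for every feasible $(x,s)$,
$$0\le\zeta^{\rm T}(q+sp+L^*x-w)\le-\delta(s-t)+\langle V,x-X\rangle .$$
It follows that
$$\varphi(X)=-t,\qquad-V/\delta\in\partial\varphi(X).\tag{5.1}$$

(b) Consider Problem 1.1. We have $z(t)=0$ exactly when $t\le t_0$. Also
$$t\,d(t)=z^{\rm T}(q+f(z))\ge z^{\rm T}Mz .$$
Hence $d(t)>0$ for $t>t_0$. Feasibility forces $|z(t)|$ to grow at least linearly, so $d(t)\to\infty$.

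Apply (5.1) with $\zeta=z(t)$ and $V=X=\Psi(z(t))$. It gives $X=y(d(t))$ and $t=t_0+G(d(t))$. In particular, the continuous function $d$ is injective, hence increasing, on $[t_0,\infty)$.

(c) Consider Problem 1.2. Since $w_i'=0$ almost everywhere on $\{w_i=0\}$, we have $(\hat z')^{\rm T}w'=0$. Thus
$$\hat d'=-p^{\rm T}\hat z'=(\hat z')^{\rm T}J\hat z' .\tag{5.2}$$
Let $\omega(t)=\min\{w_i(t):p_i<0\}$. On an interval where $\omega>0$, complementarity gives $\hat d'\le0$. By (5.2), $\hat z$ is then constant there, and $\omega$ is strictly decreasing. Consequently $\hat z=0$ on $[0,t_0]$, and $\omega=0$ on $[t_0,\infty)$.

For almost every $t>t_0$, some $i$ with $p_i<0$ therefore satisfies $(J\hat z')_i=-p_i$. This bounds $|\hat z'|$ away from zero, while (5.2) bounds it above. Hence $\hat d$ is a bi-Lipschitz map of $[t_0,\infty)$ onto $[0,\infty)$.

The curve $X=\Psi(\hat z)$ is Lipschitz. Almost everywhere, $L\hat z'-X'$ has first component zero and function components
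$$(\ell_j^{\rm T}\hat z')\,\mathbf 1\{r\le\ell_j^{\rm T}\hat z\}.$$
These are non-negative and are supported where the constraints of $K$ are tight. Thus (5.1) applies with $\zeta=\hat z'$ and $V=X'$. As a function of $\tau=\hat d(t)$, the curve $X$ is therefore $x(\tau)$, and $t=t_0+F(\tau)$.

(d) For either solution, the derivative with respect to $t$ is orthogonal to $w$ almost everywhere. The derivative of $W$ along it is therefore $t$ times that of the deflection. Integration gives the formulas for $W$. ∎

The next lemma shows that the extremal functions of Section 4 are limits of linear problems.

**Lemma 5.2.** *Let $\varphi$ be a Lipschitz convex function on the line or the plane. There is a sequence of linear problems satisfying (A), with $t_0=0$, that has the following property. Uniformly for deflections $0<\tau\le1$, the loads $\hat t$ and $t$ tend to $F(\tau)$ and $G(\tau)$, and the Gram matrix of $M^{1/2}\hat z(\hat t),M^{1/2}z(t)$ tends to that of $x(\tau),y(\tau)$.*

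**Proof.** Assume $\varphi(0)=0$, let $R$ be a Lipschitz constant, and let $\eta>0$. Choose finitely many supporting affine functions $\langle g_i,\cdot\rangle-q_i$ of $\varphi$, one of them at the origin, whose maximum is at least $\varphi-\eta$ on the ball of radius $R$. Then $q\ge0$ and $\min q_i=0$. Put
$$M=(\langle g_i,g_j\rangle)+\eta I,\qquad p=-(1,\dots,1)^{\rm T}.$$

Let $z\ge0$ have deflection $\tau=\sum z_i\le1$, and put $X=-\sum z_ig_i$. Then $|X|\le R$ and
$$w_i=q_i-t-\langle g_i,X\rangle+\eta z_i .$$
If $w\ge0$, then $t\le-\varphi(X)+2\eta$. If moreover $w_i=0$, then
$$\varphi(X)\ge\langle g_i,X\rangle-q_i\ge-t\ge\varphi(X)-2\eta .\tag{5.3}$$
Thus $g_i$ satisfies the subgradient inequality at $X$ with error at most $2\eta$. So does any convex combination of such vectors.

For Problem 1.1, $-X/\tau$ is such a combination. Adding its inequality to the subgradient inequality at $y(\tau)$ gives $|X-y(\tau)|^2\le2\eta\tau$.

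For Problem 1.2, $-dX/d\tau$ is such a combination. The same addition gives $\frac{d}{d\tau}|X-x(\tau)|^2\le4\eta$, and both curves start at the origin.

Let $\eta\to0$. The loads converge by (5.3). The inner products defined by $M$ differ from those of the corresponding points $X$ by at most $\eta$, so they converge too. ∎

**Theorem 5.3.** *Assume (A), and let $c_-$, $c_+$ and $\mu$ be the constants of Theorems 4.2–4.4.*

(i) *For every $s\ge0$,*
$$d(t_0+c_-s)\le\hat d(t_0+s)\le d(t_0+c_+s).$$

(ii) *If $z=z(t)$ and $\hat z=\hat z(\hat t)$ have the same deflection, then*
$$W(z)\le W(\hat z)\le\mu W(z).$$

(iii) *If in addition $f(z)=Mz$ and $\|v\|^2=v^{\rm T}Mv$, then*
$$\|\hat z-z\|^2\le\|z\|\,\|\hat z-z\|+z^{\rm T}M(\hat z-z).$$

*Over the class of linear problems of all orders, none of the constants in* (i) *and* (ii) *can be improved. Every pair of vectors allowed by* (iii) *is, up to isometry and scale, a limit of pairs that occur.*

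**Proof.** The case of zero deflection is trivial. Otherwise let $\tau=\hat d(t_0+s)$. By Lemma 5.1, $s=F(\tau)$ and $\tau=d(t_0+G(\tau))$. Since $d$ is strictly increasing beyond $t_0$, assertion (i) is equivalent to $c_-F(\tau)\le G(\tau)\le c_+F(\tau)$, which is (4.3).

Assertion (ii) follows from Lemma 5.1 and Theorem 4.4, because $t_0\ge0$. Assertion (iii) follows from Lemma 5.1 and Theorem 4.1. For sharpness, apply Lemma 5.2 to the functions constructed in Theorems 4.1–4.4. ∎

**Remark 5.4.** Concavity cannot be omitted from (A), even if the Jacobian remains symmetric positive-definite. Let $0<\varepsilon<1$ and $\Lambda>0$, and take
$$q=(0,1)^{\rm T},\quad p=(-1,-1)^{\rm T},\quad\ell=(1,\varepsilon)^{\rm T},\quad f(z)=\varepsilon z+\Lambda[(\ell^{\rm T}z-1)^+]^2\ell .$$
Here $t_0=0$. Comparing the minimizer $z(2)$ with $(0,1/\varepsilon)^{\rm T}$ gives $d(2)\ge1/(4\varepsilon)$.

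In Problem 1.2, $\hat z_1$ reaches $1$ at $t=\varepsilon$ and cannot decrease afterwards. Up to a load $T\ge\varepsilon$, motion is possible only while $\Lambda[(\ell^{\rm T}\hat z-1)^+]^2\le T/\varepsilon$. Hence $\hat d(T)\to1$ as $\Lambda\to\infty$. Since $T$ may be large and $\varepsilon$ small, no constant $c>0$ satisfies $d(cT)\le\hat d(T)$ for all such problems. In particular, the hypothesis of positive principal minors used in [11] does not by itself give such a bound.
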